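# Log-concavity of the maximal height of $p$ vicious walkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the density $f_p$ of the maximal height of $p$ nonintersecting Brownian excursions or bridges on the unit interval satisfies $(\log f_p)''\le -4$ for every $p\ge1$, and that the constant is optimal. In particular $f_p$ has exactly one mode, as had been observed from its exact expression. The maximal height remains log-concave for arbitrary endpoints, for a continuous wall of arbitrary shape, and under a convex nonincreasing pair potential. For purely vicious walkers, with a flat wall or none, we determine which linear combinations of the positions have a log-concave maximum for all endpoints. Among individual walkers, only the top one does. The method also shows that the Kardar–Parisi–Zhang (KPZ) equation and the KPZ fixed point, started from deterministic concave data, have log-concave one-point densities at every positive time.

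---

***Introduction.*** Vicious walkers entered statistical physics as a model of fibers and of domain walls that cannot cross [1]. Their extreme statistics are now known in great detail. Schehr, Majumdar, Comtet and Randon-Furling [2] computed the distribution of the maximal height of a watermelon (see also [3,4]). This distribution was later related to two-dimensional Yang–Mills theory [5], to the Tracy–Widom law [6] and, when there is no wall, to real Wishart matrices [7]. Much less is known about its shape.

We consider a standard Brownian bridge $\mathbf x(\tau)$, $0\le\tau\le1$, from $\mathbf a$ to $\mathbf b$ in $\mathbb R^p$. It is conditioned to stay in the chamber $0<x_1<\dots<x_p$ (with a wall) or $x_1<\dots<x_p$ (without wall). The $p$-watermelon is its limit in law as $\mathbf a,\mathbf b\to0$. We write $H_p=\max_\tau x_p(\tau)$ and, for the watermelon, $F_p(M)=\mathbb P(H_p\le M)$ and $f_p=F_p'$.

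Ref. [2] remarks, without proof, that $f_p$ is bell-shaped with a single mode, and then estimates the mean $\langle H_p\rangle$ by locating a peak. Is the remark true for every $p$? If so, is it a feature of the exact solution, or does it follow from the repulsion between the walkers?

The closest earlier work is that of Baslingker, Krishnapur and Madiman [8]. They combined Prékopa's theorem with weak limits to prove log-concavity of the Tracy–Widom laws, of the marginals of the Airy$_2$ process and of the area under an excursion. We use the same two tools. Log-concavity of the path measure of line ensembles was also exploited by Wu [9].

For a maximum, however, log-concavity of the path measure only shows that the *distribution function* is log-concave. It does not control the density: the maximum of two independent Gaussian variables can be bimodal. Two special cases follow from exact identities:

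- For one excursion, $H_1^2$ is a sum of independent exponential variables [10], and so is log-concave.
- For the watermelon without wall, $2H_p$ is distributed as the top singular value of a real Gaussian $p\times(p+1)$ matrix [7]. The argument of [8] then gives Eq. (1) below.

To our knowledge, nothing was known with a wall for $p\ge2$, or for general endpoints.

In this Letter we prove three results.

**(A)** For every $p\ge1$, with or without wall, the watermelon satisfies
$$
\frac{d^2}{dM^2}\log f_p(M)\le-4\qquad(M>0), \tag{1}
$$
and for no $p$ can the constant $4$ be increased. The density has a unique mode $M_p^*$, and $|\langle H_p\rangle-M_p^*|\le\frac12$. The square $H_p^2$ also has a log-concave density. The law of $H_p$ remains log-concave for the more general walkers of Eq. (9), which have arbitrary endpoints, a continuous wall of any shape and a convex nonincreasing pair potential.

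**(B)** Fix one of the two chambers and a unit vector $\mathbf v$. The law of $\max_\tau\mathbf v\cdot\mathbf x(\tau)$ is log-concave for all endpoints $\mathbf a,\mathbf b$ in the chamber if and only if the inward unit normal $\boldsymbol\alpha$ of every facet satisfies
$$
\boldsymbol\alpha\cdot\mathbf v\ge0\quad\text{or}\quad\boldsymbol\alpha=-\mathbf v. \tag{2}
$$

**(C)** Let $h_0:\mathbb R\to[-\infty,\infty)$ be deterministic, concave, upper semicontinuous, and finite on an interval of positive length. For every $t>0$ and $x\in\mathbb R$, the height at $(t,x)$ of the KPZ equation started from $h_0$ has a log-concave density. The same holds for the KPZ fixed point.

Result (C) covers flat, half-flat, wedge and concave parabolic data. For the fixed point with flat data the law is Tracy–Widom, so that case is contained in [8].

***Method.*** A locally finite measure $\mu$ on $\mathbb R^k$, possibly zero, is *log-concave* if
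$$
\mu(sA+(1-s)B)\ge\mu(A)^s\mu(B)^{1-s} \tag{3}
$$
for compact $A,B$ and $0<s<1$. Given a nonnegative quadratic form $Q$, we call a finite measure $\mu$ *$Q$-log-concave* if $e^Q\mu$ is log-concave.

We use the theorems of Prékopa and Borell [11]. Measures with a log-concave density satisfy (3), and so do their affine images. Conversely, a nonzero log-concave measure has a log-concave density on the affine hull of its support. It follows that a $Q$-log-concave measure is log-concave. It stays $Q$-log-concave when restricted to a closed convex set, and adding an affine function to $Q$ changes nothing. On the line, a log-concave probability law is a point mass or has a bounded density.

Weak limits also preserve $Q$-log-concavity. Indeed, if $\mu_j\to\mu$ weakly then $e^Q\mu_j\to e^Q\mu$ vaguely. One applies (3) to the closed $\delta$-neighborhoods of $A$ and $B$, and lets $j\to\infty$ and then $\delta\to0$.

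The idea of the proof is simplest for Pitman's transform [12]. A path $B$ on $[0,T]$ with $B(0)=0$ is recovered from its maximum $m$ and from $R(\tau)=2\max_{s\le\tau}B(s)-B(\tau)$ by
$$
B(\tau)=2\min\Big(m,\ \min_{\tau\le s\le T}R(s)\Big)-R(\tau).
$$
In the variables $(m,R)$ the maximum is a coordinate, and the path is a *concave* function of the variables. The requirement that $B$ stay above another walker is therefore still a convex constraint. We implement this idea with a smooth, finite-dimensional version of the transform.

Let $\mathbf v_1,\dots,\mathbf v_q$ be orthonormal in $\mathbb R^d$. We call a weight $W:C([0,T],\mathbb R^d)\to[0,\infty)$ *admissible* for these directions if it is upper semicontinuous for the uniform norm, is log-concave, and satisfies
$$
W(\mathbf x+\phi\,\mathbf v_i)\ge W(\mathbf x) \tag{4}
$$
for all $\mathbf x$, all $i\le q$ and all continuous $\phi\ge0$ vanishing at $0$ and $T$. Products and translates of admissible weights are admissible.

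A *profile* is an upper semicontinuous concave function $g:[0,T]\to[-\infty,\infty)$ that is finite on an interval of positive length. Finally, set
$$
S_\beta(y)=\frac1\beta\log\int_0^Te^{\beta y(\tau)}d\tau\quad(0<\beta<\infty),\qquad S_\infty(y)=\max_\tau y(\tau).
$$

**Criterion.** *Let $\mathbf X$ be a Brownian motion from a fixed point, or a Brownian bridge between fixed points, in $\mathbb R^d$ on $[0,T]$. Let $W$ be admissible with $\mathbb EW(\mathbf X)<\infty$, let $g_1,\dots,g_q$ be profiles, and let $0<\beta\le\infty$. Put $L_i=S_\beta(\mathbf v_i\cdot\mathbf X+g_i)$. Then the measure $\mu=\mathbb E[W(\mathbf X);\,L\in\cdot\,]$ on $\mathbb R^q$ is log-concave. For a bridge it is $Q_0$-log-concave, with $Q_0(\ell)=2|\ell|^2/T$.*

To prove this, we rotate and translate so that $\mathbf v_i=\mathbf e_i$ and $\mathbf X(0)=0$. Steps 1–3 show that for Brownian motion
$$
\nu=\mathbb E[W(\mathbf X);\,(L,\mathbf X(T))\in\cdot\,]\ \text{ is $Q$-log-concave},\qquad Q(\ell,\mathbf y)=\sum_{i\le q}\frac{(2\ell_i-y_i)^2}{2T}. \tag{5}
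$$
The assertion for Brownian motion follows by projection. Step 4 treats bridges.

*Step 1: a change of variables.* Given $u_0=0$ and real numbers $u_1,\dots,u_n$, put
$$
A_k=\sum_{j=1}^ke^{u_{j-1}+u_j},\qquad r_k=\log A_k-u_k,
$$
so that $r_1=0$. This is Hérent's discrete version [13] of the Matsumoto–Yor transform [14]. Its Jacobian and the identity (7) are Lemmas 2.1 and 3.1 of [13], and we rederive them for convenience. What we add is the concavity of the inverse map and its combination with (4).

For $2\le k\le n$, the relation $A_k=A_{k-1}+e^{u_{k-1}+u_k}$ reads
$$
u_{k-1}=r_k-\log\big(1+e^{r_{k-1}-u_k}\big). \tag{6}
$$
Replace $u_1$ by $r_2$, then $u_2$ by $r_3$, and so on. By (6), each replacement adds to one coordinate a smooth function of the others. Hence $(u_1,\dots,u_n)\mapsto z=(r_2,\dots,r_n,u_n)$ is a volume-preserving bijection of $\mathbb R^n$.

The right side of (6) is concave in $(r_{k-1},r_k,u_k)$ and increasing in $u_k$. By downward induction from $k=n$, *every $u_k$ is a concave function of $z$.*

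Write $\Delta u_k=u_k-u_{k-1}$, $\Delta r_k=r_k-r_{k-1}$ and $w_k=e^{u_k-r_k}$. Equation (6) gives
$$
e^{\Delta r_k}=e^{-\Delta u_k}+w_{k-1},\qquad e^{\Delta u_k}=e^{-\Delta r_k}+w_k .
$$
Thus $2\cosh\Delta u_k=2\cosh\Delta r_k+w_k-w_{k-1}$. Summing over $k\ge2$ and using $w_1=e^{u_1}$, we obtain
$$
\mathcal E:=\sum_{k=1}^n\cosh\Delta u_k=\sum_{k=2}^n\cosh\Delta r_k+\tfrac12e^{u_n-r_n}+\tfrac12e^{-u_1}. \tag{7}
$$
The last two terms are convex in $z$, since $u_n-r_n$ is linear and $u_1$ is concave. The function $\cosh s-s^2/2$ is convex. The quadratic form $\sum_{k\ge2}(\Delta r_k)^2-r_n^2/n$ is nonnegative by Cauchy–Schwarz, and hence convex. Therefore
$$
\mathcal E-\frac{r_n^2}{2n}\quad\text{is a convex function of }z. \tag{8}
$$

*Step 2: the case $\beta=2$, $g_i=0$, with $W$ bounded and continuous.* Let $\lambda=n/T$. Take $d$ independent walks of $n$ steps, with step density proportional to $e^{-\lambda\cosh s}$. Let $\mathbf X^{(n)}$ be their linear interpolation with time step $T/n$.

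A step multiplied by $\sqrt\lambda$ has density proportional to $\exp(-\lambda[\cosh(s/\sqrt\lambda)-1])$. This even function is bounded by $e^{-s^2/2}$ and converges to it. So the rescaled steps have variance tending to $1$ and bounded fourth moments. The invariance principle then gives $\mathbf X^{(n)}\Rightarrow\mathbf X$.

Apply Step 1 to each of the first $q$ walks, keep the positions of the others, and call the resulting coordinates $\mathbf z\in\mathbb R^{nd}$. By concavity,
$$
\mathbf X^{(n)}[s\mathbf z+(1-s)\mathbf z']=s\mathbf X^{(n)}[\mathbf z]+(1-s)\mathbf X^{(n)}[\mathbf z']+\sum_{i\le q}\phi_i\mathbf e_i
$$
with $\phi_i\ge0$. Each $\phi_i$ vanishes at $0$ and at $T$, because $u_0=0$ and $u_n$ is a coordinate. By (4) and the log-concavity of $W$, the function $\mathbf z\mapsto W(\mathbf X^{(n)}[\mathbf z])$ is log-concave.

The weighted density of $\mathbf z$ is proportional to $W\prod_{i\le d}e^{-\lambda\mathcal E_i}$. By (8), its product with $\exp(\sum_{i\le q}r_{n,i}^2/2T)$ is log-concave.

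Now set $\ell_i=\frac12\log(A_{n,i}/\lambda)$ and $\mathbf y=\mathbf X^{(n)}(T)$. These are affine functions of $\mathbf z$, because
$$
r_{n,i}=2\ell_i-y_i+\log\lambda .
$$
By Prékopa's theorem, the weighted law of $(\ell,\mathbf y)$ is $Q$-log-concave. Moreover $|\ell_i-S_2(X_i^{(n)})|$ is at most the largest step size, which tends to $0$ in probability. The weighted laws therefore converge weakly to $\nu$, and (5) holds in this case.

*Step 3: general $\beta$, $W$ and $g_i$.* For finite $\beta$, the process $\mathbf X'(\tau)=\frac\beta2\mathbf X(4\tau/\beta^2)$ is a Brownian motion on $[0,\beta^2T/4]$, and
$$
S_2(X_i')=\tfrac\beta2S_\beta(X_i)+\log\tfrac\beta2 .
$$
This rescaling changes $Q$ only by an affine function, so (5) holds for all finite $\beta$. Since $S_\beta\to S_\infty$ on continuous paths, it also holds for $\beta=\infty$.

Next let $W\not\equiv0$ be bounded and admissible, and put
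$$
W_k(\mathbf x)=\sup_{\boldsymbol\eta}W(\mathbf x+\boldsymbol\eta)\,e^{-k\|\boldsymbol\eta\|_\infty}.
$$
This weight is bounded and satisfies (4). It is log-concave, being a partial supremum of a jointly log-concave function, and $\log W_k$ is $k$-Lipschitz. Upper semicontinuity gives $W_k\downarrow W$. An unbounded $W$ is in turn the increasing limit of the admissible weights $\min(W,K)$. By dominated convergence, (5) holds for every admissible $W$ of finite expectation.

Now let the $g_i$ be smooth and concave, and put $\mathbf g=\sum_{i\le q}g_i\mathbf e_i$ and $\mathbf Y=\mathbf X+\mathbf g$. By the Cameron–Martin formula, the density of $\mathbf Y$ with respect to Brownian motion started at $\mathbf g(0)$ is a constant times
$$
\exp\Big(\mathbf g'(T)\cdot\mathbf Y(T)-\sum_{i\le q}\int_0^Tg_i''\,Y_i\,d\tau\Big).
$$
This weight is admissible because $g_i''\le0$. So is its product with $W(\mathbf Y-\mathbf g)$, and we are back to the case of zero profiles.

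A continuous concave function is a uniform limit of smooth concave functions. A general profile $g$ is the decreasing limit of the continuous concave functions $\sup_s[g(s)-k|\tau-s|]$. In both approximations $L$ converges for every path. This proves (5).

*Step 4: bridges.* Let $W$ be bounded and continuous. Restrict $\nu$ to $\mathbf y\in\mathbf b+[-\delta,\delta]^d$, and divide by the probability that $\mathbf X(T)$ lies in this cube.

The process $\mathbf X(\tau)-\frac\tau T(\mathbf X(T)-\mathbf b)$ is a bridge to $\mathbf b$, independent of $\mathbf X(T)$. Both $W$ and $L$ are continuous functions of the path. As $\delta\to0$, the restricted measures therefore converge weakly to $\mu\otimes\delta_{\mathbf b}$, where $\mu$ is the measure in the criterion for the bridge.

On $\mathbf y=\mathbf b$, the form $Q$ equals $Q_0$ plus an affine function. So $\mu$ is $Q_0$-log-concave. The approximation of $W$ in Step 3 extends this to all admissible weights of finite expectation, and the criterion is proved.

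***Watermelons with a wall.*** Let $\omega$ be a continuous function on $[0,1]$, the shape of the wall. Let $U:[0,\infty)\to[0,\infty]$ be convex, nonincreasing and lower semicontinuous. An example is the elastic repulsion $U(s)=c/s^2$ with $c>0$. We weight a free bridge from $\mathbf a$ to $\mathbf b$ by
$$
W(\mathbf x)=\mathbf 1\{\omega\le x_1\le\dots\le x_p\text{ on }[0,1]\}\,\exp\Big(-\sum_{i<j}\int_0^1U(x_j-x_i)\,d\tau\Big), \tag{9}
$$
assuming only that $\mathbb EW>0$, so that the model is defined.

This weight is log-concave, and it is upper semicontinuous by Fatou's lemma. It does not decrease when the top walker is raised. So it is admissible for $\mathbf v=\mathbf e_p$, and the criterion shows that *the law of $H_p$ is $2M^2$-log-concave.*

Take $\omega=0$ and $U=0$, and let $\mathbf a,\mathbf b\to0$. The property passes to the watermelon. The exact expression of $F_p$ [2–4] shows that it is smooth on $(0,\infty)$, that $0<F_p<1$ there, and that $F_p(M)=o(M)$ as $M\to0$. Hence $e^{2M^2}f_p(M)$ is smooth, positive and log-concave on $(0,\infty)$. This is Eq. (1).

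To see that the constant is optimal, suppose that $(\log f_p)''\le-c$ with $c>4$. Then $1-F_p(M)\le e^{-cM^2/2+O(M)}$. On the other hand, the density of $\mathbf x(\frac12)$ is $e^{-2|\mathbf x|^2}$ times a product of linear forms that are positive in the chamber [2,3]. Therefore
$$
1-F_p(M)\ge\mathbb P\big(x_p(\tfrac12)>M\big)\ge e^{-2M^2-O(M)},
$$
a contradiction.

The density $f_p$ is strictly log-concave and tends to $0$ at both ends of $(0,\infty)$. It thus increases strictly up to a unique mode $M_p^*$ and then decreases strictly. By (1), $-(M-M_p^*)f_p'\ge4(M-M_p^*)^2f_p$. The left side has integral $1$, so
$$
\big\langle(H_p-M_p^*)^2\big\rangle\le\tfrac14 . \tag{10}
$$
Replacing the mean by the true mode thus causes an error of at most $\frac12$, for every $p$.

We can also locate the mode for large $p$. Liechty [6] proved that $2^{11/6}p^{1/6}(H_p-\sqrt{2p})$ converges in law to the GOE Tracy–Widom distribution. Log-concave densities that converge in law to a continuous density converge uniformly [15]. The limit density is analytic and log-concave, so it has a unique mode $s^*$. Hence
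$$
M_p^*=\sqrt{2p}+2^{-11/6}p^{-1/6}\big(s^*+o(1)\big).
$$

We turn to $H_p^2$. The watermelon is the process of positive eigenvalues of a matrix-valued Brownian bridge [3]. So $\mathbf D(s)=(1+s)\,\mathbf x\big(s/(1+s)\big)$ is the corresponding process for a matrix Brownian motion, and it obeys Brownian scaling.

For $m,c>0$, the event $\{x_p(\tau)\le m+c\tau\text{ for all }\tau\}$ coincides with $\{D_p(s)\le m+(m+c)s\text{ for all }s\}$. By scaling, the probability that $D_p$ stays below a line depends only on the product of its intercept and its slope. It therefore equals $F_p(\sqrt{m(m+c)})$, and
$$
\mathbb P\Big(c\max_\tau[x_p(\tau)-c\tau]\le u\Big)=F_p\Big(\sqrt{u+u^2/c^2}\Big). \tag{11}
$$
The law on the left is log-concave, by the criterion with $g(\tau)=-c\tau$ and the limit $\mathbf a,\mathbf b\to0$. As $c\to\infty$ it converges to the law of $H_p^2$, which is thus log-concave.

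***Watermelons without wall.*** We now drop the constraint $\omega\le x_1$ from (9). The proofs of (1), of its optimality, and of (10) and (11) are unchanged, with the eigenvalues of a Hermitian Brownian bridge in the argument for (11). This completes (A).

For $p\ge2$ the weight is now admissible for the pair of directions $(\mathbf e_p,-\mathbf e_1)$. Hence $\max x_p$ and $\min x_1$ are *jointly* log-concave. In particular the total transverse extent $\max x_p-\min x_1$ is log-concave.

We prove (B) for both chambers at once. The normals are $(\mathbf e_{k+1}-\mathbf e_k)/\sqrt2$, together with $\mathbf e_1$ when there is a wall.

Suppose that (2) holds. Let $W$ be the indicator that $\boldsymbol\alpha\cdot\mathbf x\ge0$ on $[0,1]$ for all normals with $\boldsymbol\alpha\cdot\mathbf v\ge0$. It is admissible for $\mathbf v$. The only possible remaining constraint has $\boldsymbol\alpha=-\mathbf v$, and it reads $\max\mathbf v\cdot\mathbf x\le0$. It restricts the log-concave measure $\mu$ to a half-line, which preserves log-concavity.

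Conversely, suppose that some normal has $\boldsymbol\alpha\cdot\mathbf v=\cos\theta$ with $\pi/2<\theta<\pi$, and that the maximum is log-concave for all endpoints. Choose $\mathbf w$ in the relative interior of that facet, and any $\mathbf a,\mathbf b$ in the half-space $\boldsymbol\alpha\cdot\mathbf x>0$. For large $K$, the points $\mathbf a+K\mathbf w$ and $\mathbf b+K\mathbf w$ lie in the chamber.

As $K\to\infty$ the other facets recede, and $\mathbf x-K\mathbf w$ converges in law to the bridge from $\mathbf a$ to $\mathbf b$ conditioned to stay in the half-space. The maximum is therefore log-concave for that process too.

Project on the plane spanned by $\boldsymbol\alpha$ and $\mathbf v$, with coordinates in which $\boldsymbol\alpha=(0,1)$ and $\mathbf v=(-\sin\theta,\cos\theta)$. Take $\mathbf a=(0,\epsilon)$ and $\mathbf b=(c,\epsilon)$ with $c\ge0$. For $m>0$, the part of the upper half-plane where $\mathbf v\cdot\mathbf x<m$ is a wedge of angle $\theta$ with apex $(-m/\sin\theta,0)$.

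Let $\kappa=\pi/\theta$. In polar coordinates about the apex, the Dirichlet heat kernel of the wedge at time $1$ is [16]
$$
K_\theta=\frac2\theta\,e^{-(\rho^2+\rho'^2)/2}\sum_{j\ge1}I_{j\kappa}(\rho\rho')\sin(j\kappa\varphi)\sin(j\kappa\varphi'),
$$
where $I_\nu$ is the modified Bessel function. The probability that the maximum is less than $m$ is $K_\theta/K_\pi$.

Let $\epsilon\to0$. The vertical coordinate converges in law to a Brownian excursion, and $\varphi,\varphi'\to0$. We may pass to the limit term by term, since $|\sin s|\le|s|$ and $I_\nu(z)\le e^z(z/2)^\nu/\Gamma(\nu+1)$. Using $\sum_{j\ge1}j^2I_j(z)=ze^z/2$, we find the limiting distribution function
$$
G(m)=\frac{2\kappa^3e^{-z}}z\sum_{j\ge1}j^2I_{j\kappa}(z),\qquad z=\frac m{\sin\theta}\Big(c+\frac m{\sin\theta}\Big). \tag{12}
$$
This law must be log-concave. But for $c=1$ we have $G(m)\sim C\,m^{\kappa-1}$ as $m\to0$, with $C>0$ and $0<\kappa-1<1$. So the law is not a point mass and has no bounded density. This contradiction proves (B).

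Condition (2) holds for the width $\max_\tau(x_p-x_1)$, for the maximum of the sum of the top $k$ walkers, and for the closest approach $\min_\tau(x_{k+1}-x_k)$ of two neighbors. It fails for $\max_\tau x_k$ whenever $k<p$.

The failure is already visible in the $2$-watermelon without wall, for which (12) applies with $c=0$ and $z=2m^2$. The top walker has $\theta=\pi/4$, and the series sums to $1-4m^2e^{-2m^2}-e^{-4m^2}$, in agreement with [2]. The lower walker has $\theta=3\pi/4$, which gives $\mathbb P(\max x_1\le m)\sim C\,m^{2/3}$. Its maximum is not log-concave.

***Extension of the method.*** We now prove (C). A profile may equal $-\infty$ outside a closed interval, so the criterion applies to maxima and integrals over subintervals. Below, $J=[-K,K]$, with $K$ large enough that $h_0(x+\cdot)$ is finite on a subinterval of $J$ of positive length.

We begin with the KPZ fixed point $\mathfrak h$. Let $\mathcal P(y)=\mathcal A_2(y)-y^2$, where $\mathcal A_2$ is the Airy$_2$ process. We need two known facts. First, for the watermelon without wall,
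$$
2p^{1/6}\Big[x_p\Big(\tfrac12(1+p^{-1/3}y)\Big)-\sqrt p\Big]\Rightarrow\mathcal P(y),
$$
uniformly on compact sets [17]. Second, for upper semicontinuous data bounded above by an affine function, as $h_0$ is, the height is finite and [18]
$$
\mathfrak h(t,x)\overset{d}{=}\sup_y\big[t^{1/3}\mathcal P(t^{-2/3}y)+h_0(x+y)\big]. \tag{13}
$$

Restrict the supremum to $J$ and replace $\mathcal P$ by its approximation with $p$ walkers. Up to an affine map, the result is $\max(x_p+g)$ for a profile $g$, so it is log-concave. Letting $p\to\infty$ and then $K\to\infty$ shows that $\mathfrak h(t,x)$ is log-concave. Keeping a single $y$ in (13) shows that its law is unbounded above. It is therefore not a point mass, and it has a log-concave density.

The solution of the KPZ equation is $h=\log Z$, where $\partial_tZ=\frac12\partial_x^2Z+\xi Z$, $Z(0,\cdot)=e^{h_0}$, and $\xi$ is space-time white noise. Let $\mathcal Z(y)$ be the solution at time $t$ with a delta function as initial datum. By linearity and time reversal [19],
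$$
h(t,x)\overset d=\log\int\mathcal Z(y)\,e^{h_0(x+y)}\,dy. \tag{14}
$$
The integral is finite, since $\mathbb E\mathcal Z(y)$ is the heat kernel. We approximate $\mathcal Z$ by the O'Connell–Yor partition function
$$
Z^N(s)=\int_{0=s_0<s_1<\dots<s_N=s}\exp\Big(\sum_{k=1}^N[B_k(s_k)-B_k(s_{k-1})]\Big)\,ds_1\cdots ds_{N-1},
$$
where the $B_k$ are independent Brownian motions.

O'Connell [20] showed that $\log Z^N$ is the first coordinate of a diffusion in $\mathbb R^N$, a softened system of vicious walkers. Started from a point $\mathbf a$, this diffusion has density
$$
W(\mathbf X)=\frac{\psi(\mathbf X(T))}{\psi(\mathbf a)}\exp\Big(-\sum_{i<N}\int_0^Te^{X_{i+1}-X_i}\,d\tau\Big) \tag{15}
$$
with respect to Brownian motion. Here $\psi$ is the Whittaker function
$$
\psi(\mathbf x)=\int\exp\Big(-\sum_{1\le i\le k<N}\big[e^{t_{k,i}-t_{k+1,i}}+e^{t_{k+1,i+1}-t_{k,i}}\big]\Big)\prod_{1\le i\le k<N}dt_{k,i},\qquad t_{N,i}=x_i .
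$$
The law at positive times of the diffusion that contains $\log Z^N$ is obtained by taking $a_i=-\Lambda(\frac{N+1}2-i)$ and letting $\Lambda\to\infty$ [20, Theorem 3.1 and its proof]. The law (15) depends continuously on $\mathbf a$. By the Markov property, this convergence therefore holds for paths on every compact subinterval of $(0,\infty)$.

The function $\psi$ is log-concave by Prékopa's theorem. It is finite and positive, hence continuous. Raising $X_1$ lowers the potential in (15). So the weight (15) is admissible for $\mathbf v=\mathbf e_1$. The criterion with $\beta=1$, followed by the limit $\Lambda\to\infty$, shows that
$$
\log\int Z^N(s)\,e^{g(s)}\,ds\quad\text{has a log-concave law} \tag{16}
$$
for every profile $g$ equal to $-\infty$ outside a compact subinterval of $(0,\infty)$.

Now put $\mathcal Z_N(y)=Z^N(\sqrt{tN}+y)/C_N(y)$, where
$$
\log C_N(y)=N+\tfrac12\big(\sqrt{tN}+y\big)+y\sqrt{N/t}+\tfrac N2\log(t/N).
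$$
For every $t>0$, the finite-dimensional distributions of $\mathcal Z_N$ converge to those of $\mathcal Z$ [21, Corollary 1.6]. Also $\mathbb EZ^N(s)=e^{s/2}s^{N-1}/(N-1)!$, so Stirling's formula gives $\mathbb E\mathcal Z_N\to\mathbb E\mathcal Z$ uniformly on $J$.

These two facts imply that $\int_J\mathcal Z_N(y)e^{h_0(x+y)}dy$ converges in law to the same integral of $\mathcal Z$. To see this, sample $y_1,y_2,\dots$ independently, with density proportional to $e^{h_0(x+y)}$ on $J$. The variables $\mathcal Z_N(y_1)$ are nonnegative and converge in law, and their means converge. They are thus uniformly integrable.

For fixed $k$, the average $k^{-1}\sum_{j\le k}\mathcal Z_N(y_j)$ converges in law to the corresponding average of $\mathcal Z$. Truncation at level $R$ bounds its $L^1$ distance from the normalized integral by
$$
R/\sqrt k+2\,\mathbb E\big(\mathcal Z_N(y_1)-R\big)_+ ,
$$
and the same bound holds for $\mathcal Z$. Taking $R$ and then $k$ large makes this small uniformly in large $N$, which proves the convergence.

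Since $\log C_N$ is affine in $y$, Eq. (16) shows that $\log\int_J\mathcal Z_N(y)e^{h_0(x+y)}dy$ is log-concave for large $N$. We let $N\to\infty$ and then $K\to\infty$. By (14), $h(t,x)$ is log-concave. It is not constant, because the first term of positive order in the Wiener chaos expansion of $Z(t,x)$ has a strictly positive kernel. So it has a log-concave density, and (C) is proved.

***Conclusion.*** The single mode observed in [2] holds for every $p$, in the sharp form (1). It comes from two properties of the interaction: the weight is log-concave, and it pushes the top walker only upwards. This is why the result survives deformations for which no exact formula is available, and why it reaches the KPZ equation at finite time. The other walkers are also pushed downwards, and for suitable endpoints their maxima are not log-concave. We have not decided whether those maxima are always unimodal, nor whether the numbers of lattice watermelons of given length form a log-concave sequence in the height.
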